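# A Short Proof of the Relation Between Identifiability, Differential Privacy and Mutual-Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ying and Zhang compared the best identifiability level $\epsilon_{\mathrm i}^*(D)$ with the best differential privacy level $\epsilon_{\mathrm d}^*(D)$ available at expected Hamming distortion $D$. We give a short, self-contained proof of their theorem for arbitrary priors. The lower bounds come from summing the identifiability constraint over the ways in which one row can be wrong. The upper bounds come from running randomized response forward and backward. No optimization problem has to be solved. The proof also shows that the comparison $\epsilon_{\mathrm i}^*(D)-\epsilon_X\le\epsilon_{\mathrm d}^*(D)\le\epsilon_{\mathrm i}^*(D)$, originally stated for a restricted range of $D$, holds for every $D$ when the prior has full support. Their companion theorem on mutual information follows from Gibbs' inequality.

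## 1 Introduction

A curator who publishes a randomized copy of a database gives up accuracy in exchange for privacy, and the rate of exchange depends on what privacy means. Identifiability limits how strongly an observer's posterior can favor one database over a neighboring one. Differential privacy puts the same limit on the likelihood. Mutual-information privacy limits what the observer learns on average. Wang, Ying and Zhang [1] showed that the three notions lead to closely related tradeoffs in the following setting:

- The input is a random database with $n$ rows over an alphabet of size $m$. Its prior is known, and its rows may be dependent.
- The output is a database of the same format, and its cost is the expected number of altered rows.

This paper reproves their two theorems in full.

(i) The main theorem (Theorem 1) determines $\epsilon_{\mathrm i}^*$ at small distortion, bounds it from below elsewhere, and locates $\epsilon_{\mathrm d}^*$ within a constant $\epsilon_X$ that depends on the prior. Our lower bounds rest on the inequality
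$$(m-1)\Pr\{X_i=Y_i\}\le e^{\epsilon}\Pr\{X_i\ne Y_i\},$$
which holds in each row $i$ for every $\epsilon$-identifiable mechanism and is proved by one summation. Both upper bounds use a single noise channel.

(ii) At small distortion, the mechanism that is best for identifiability also minimizes mutual information (Theorem 2). This follows from the classical Shannon lower bound, which we derive in one display.

### 1.1 Related Work

The only complete treatment of Theorem 1 known to us is that of [1]; our comparisons refer to its arXiv version. It relaxes two optimization problems to a common one and groups the posterior mass into Hamming spheres. After comparing consecutive spheres by counting neighbors, it removes the spheres one at a time through a sequence of linear programs. We also count neighbors, but within one row, so the spheres and the programs disappear. The two mechanisms and the passage from differential privacy to identifiability are taken from [1]. That paper uses without proof the fact that its backward mechanism exists at every level above a threshold. Lemma 2(c) supplies this fact.

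Bounding the chance of guessing one row is a standard idea in differential privacy [2], and we claim no novelty for it. For uniformly random inputs, it appears in Sealfon [3] and in Imola, Pagh and Retschmeier [4, Lemma 2.3]. The sharp constant appears in the auditing bounds of Steinke, Nasr and Jagielski [5, Proposition 5.1] for bits, and of Rossi et al. [6] for larger alphabets. Kalantari, Sankar and Sarwate [7] study the tradeoff for a single row. These results concern differential privacy, with uniform inputs or with $n=1$. Our observation is that the one-row argument, applied to the joint distribution of input and output, works for identifiability under any prior and yields all the lower bounds of Theorem 1.

The noise channel is Warner's randomized response [8], and also an exponential mechanism [9]. Its description by resampling and its composition rule are standard properties of the noise operator [10]. Priors that are outputs of this channel occur in the work of ElSalamouny, Chatzikokolakis and Palamidessi [11]. The backward channel and the entropy argument of Section 4 belong to rate–distortion theory; see Shannon [12] and, for dependent sources, Gray [13].

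## 2 Model

Let $\mathcal D$ be a set of size $m\ge2$. The input $X=(X_1,\dots,X_n)$ has probability mass function (pmf) $p_X$ on $\mathcal D^n$. We write $x\sim x'$, and call $x$ and $x'$ neighbors, if exactly one of their rows differs. A *mechanism* is a conditional pmf $p_{Y|X}$ producing an output $Y\in\mathcal D^n$. The joint pmf is $p(x,y)=p_X(x)p_{Y|X}(y\mid x)$.

### 2.1 Different Notions of Privacy

Privacy levels lie in $[0,\infty]$, and level $\infty$ imposes no constraint. Logarithms are natural.

**Definition 1 (Identifiability).** A mechanism is *$\epsilon$-identifiable* if $p_{X|Y}(x\mid y)\le e^\epsilon p_{X|Y}(x'\mid y)$ whenever $x\sim x'$ and $p_Y(y)>0$. Multiplying by $p_Y(y)$ gives the equivalent condition
$$p(x,y)\le e^\epsilon p(x',y)\qquad\text{for all }x\sim x'\text{ and all }y.\tag{1}$$

**Definition 2 (Differential Privacy [2]).** A mechanism is *$\epsilon$-differentially private* if $p_{Y|X}(y\mid x)\le e^\epsilon p_{Y|X}(y\mid x')$ for all $x\sim x'$ and all $y$.

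**Definition 3 (Mutual-Information Privacy).** A mechanism has *mutual-information level $\epsilon$* if $I(X;Y)\le\epsilon$.

### 2.2 Distortion

With $d$ the Hamming distance, the *distortion* of a mechanism is
$$\mathbb E[d(X,Y)]=\sum_{i=1}^n\Pr\{X_i\ne Y_i\}.$$

### 2.3 Privacy–Distortion Function

For $0\le D\le n$, let $\epsilon_{\mathrm i}^*(D)$ be the infimum of the $\epsilon$ for which some $\epsilon$-identifiable mechanism has distortion at most $D$. Define $\epsilon_{\mathrm d}^*(D)$ in the same way for differential privacy.

## 3 Identifiability versus Differential Privacy

We keep the notation of [1]. The function
$$h(\epsilon)=\frac{n(m-1)}{m-1+e^\epsilon}$$
is a decreasing bijection from $[-\infty,\infty]$ to $[0,n]$, with inverse $h^{-1}(D)=\ln(n/D-1)+\ln(m-1)$. Put
$$\epsilon_X=\max_{x\sim x'}\ln\frac{p_X(x)}{p_X(x')}\ \ge 0,$$
with $\epsilon_X=\infty$ if $p_X$ vanishes somewhere. For $0\le\epsilon<\infty$ define the symmetric matrix
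$$K_\epsilon(x,y)=\frac{e^{-\epsilon d(x,y)}}{\bigl(1+(m-1)e^{-\epsilon}\bigr)^n},\qquad x,y\in\mathcal D^n,$$
and let $K_\infty$ be its limit, the identity matrix.

Call $\epsilon\in[0,\infty]$ *feasible* if $p_X=qK_\epsilon$ for some pmf $q$, written as a row vector. This says that $K_\epsilon$ can serve as the posterior of $X$ given $Y$. Let $\widetilde\epsilon_X$ be the least feasible level. It exists because $\infty$ is feasible and $(\epsilon,q)\mapsto qK_\epsilon$ is continuous on a compact set.

**Theorem 1 (Wang, Ying and Zhang [1]).** *If $\epsilon_X<\infty$, then*
$$\begin{cases}\epsilon_{\mathrm i}^*(D)=h^{-1}(D),&0\le D\le h(\widetilde\epsilon_X),\\[2pt] \epsilon_{\mathrm i}^*(D)\ge\max\{h^{-1}(D),\epsilon_X\},&h(\widetilde\epsilon_X)<D\le n.\end{cases}\tag{2}$$
*For every prior and every $0\le D\le n$,*
$$\max\{h^{-1}(D)-\epsilon_X,0\}\le\epsilon_{\mathrm d}^*(D)\le\max\{h^{-1}(D),0\},\tag{3}$$
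*where the left side is read as $0$ if $\epsilon_X=\infty$.*

*Proof.* We use two lemmas, proved in the appendix. Lemma 1 is the one-row count, and Lemma 2 lists three properties of $K_\epsilon$.

- **Lower bound for identifiability.** By Lemma 1, an $\epsilon$-identifiable mechanism with distortion at most $D$ has $h(\epsilon)\le D$ and $\epsilon\ge\epsilon_X$. Hence, for every $D$,
$$\epsilon_{\mathrm i}^*(D)\ge\max\{h^{-1}(D),\epsilon_X\}.\tag{4}$$

- **Lower bound for differential privacy.** We may assume $\epsilon_X<\infty$. Multiplying the inequality of Definition 2 by $p_X(x)\le e^{\epsilon_X}p_X(x')$ gives (1) at level $\epsilon+\epsilon_X$. Hence
$$\epsilon_{\mathrm d}^*(D)\ge\epsilon_{\mathrm i}^*(D)-\epsilon_X.\tag{5}$$
Substituting (4) gives the left half of (3).

- **Forward noise.** Take $\epsilon=\max\{h^{-1}(D),0\}$ and $p_{Y|X}(y\mid x)=K_\epsilon(x,y)$. By Lemma 2(a) and (b), this mechanism is $\epsilon$-differentially private and has distortion $h(\epsilon)\le D$. This gives the right half of (3).

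- **Backward noise.** Let $D\le h(\widetilde\epsilon_X)$ and take $\epsilon=h^{-1}(D)\ge\widetilde\epsilon_X$. By Lemma 2(c), $p_X=qK_\epsilon$ for some pmf $q$. The joint pmf
$$p(x,y)=q(y)K_\epsilon(y,x)\tag{6}$$
therefore has $X$-marginal $p_X$, so its conditional pmf $p_{Y|X}$ is a mechanism $\mathcal E_{\mathrm i}$ for this prior. By Lemma 2(a) and (b), it satisfies (1) and has distortion $h(\epsilon)=D$. Thus $\epsilon_{\mathrm i}^*(D)\le h^{-1}(D)$, which together with (4) gives (2). $\square$

Combining (5), the right half of (3), and (4) compares the two notions without any reference to $\widetilde\epsilon_X$.

**Corollary.** *If $\epsilon_X<\infty$, then $\epsilon_{\mathrm i}^*(D)-\epsilon_X\le\epsilon_{\mathrm d}^*(D)\le\epsilon_{\mathrm i}^*(D)$ for all $0\le D\le n$.*

## 4 Identifiability versus Mutual-Information Privacy

The mechanism $\mathcal E_{\mathrm i}$ has posterior $K_\epsilon$, which is also the equality case of the Shannon lower bound [12]. This explains the second theorem of [1], proved there through the Karush–Kuhn–Tucker conditions.

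**Theorem 2 (Wang, Ying and Zhang [1]).** *Let $0\le D\le h(\widetilde\epsilon_X)$. The mechanism $\mathcal E_{\mathrm i}$ given by (6) with $\epsilon=h^{-1}(D)$ minimizes $I(X;Y)$ among all mechanisms with distortion at most $D$.*

*Proof.* If $D=0$, every such mechanism has $Y=X$ almost surely. Otherwise $0\le\epsilon<\infty$. Gibbs' inequality states that $-\sum_x r(x)\ln r(x)\le-\sum_x r(x)\ln s(x)$ for pmfs $r$ and $s$. Apply it to $r=p_{X|Y}(\cdot\mid y)$ and $s=K_\epsilon(y,\cdot)$, and average over $y$. Every mechanism with distortion at most $D$ then satisfies
$$H(X\mid Y)\le\mathbb E[-\ln K_\epsilon(Y,X)]\le\epsilon D+n\ln\bigl(1+(m-1)e^{-\epsilon}\bigr).$$
For $\mathcal E_{\mathrm i}$ both inequalities are equalities, since its posterior is $K_\epsilon$ and its distortion is $D$. So it maximizes $H(X\mid Y)$, and hence minimizes $I(X;Y)=H(X)-H(X\mid Y)$. $\square$

## 5 Conclusions

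Hamming distortion is a sum over rows, and identifiability bounds the error in each row separately, however the rows depend on one another. Randomized response meets this bound in all rows at once. Run forward it is differentially private, and run backward it is identifiable. These facts give the theorems of [1] and extend the comparison between $\epsilon_{\mathrm i}^*$ and $\epsilon_{\mathrm d}^*$ to all distortions. Like [1], we do not determine $\epsilon_{\mathrm i}^*(D)$ in general for $D>h(\widetilde\epsilon_X)$.

## Appendix A: Proofs

**Lemma 1.** *An $\epsilon$-identifiable mechanism has $\epsilon\ge\epsilon_X$ and $\mathbb E[d(X,Y)]\ge h(\epsilon)$.*

*Proof.* We may assume $\epsilon<\infty$. Summing (1) over $y$ gives $p_X(x)\le e^\epsilon p_X(x')$ for all $x\sim x'$, so $\epsilon\ge\epsilon_X$.

Fix a row $i$. For a pair $(x,y)$ with $x_i\ne y_i$, let $\hat x$ be $x$ with $x_i$ replaced by $y_i$. By (1),
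$$p(\hat x,y)\le e^\epsilon p(x,y).$$
Sum over all such pairs. Each pair that agrees in row $i$ occurs as $(\hat x,y)$ exactly $m-1$ times, so
$$(m-1)\Pr\{X_i=Y_i\}\le e^\epsilon\Pr\{X_i\ne Y_i\}.$$
The two probabilities add up to $1$, so $\Pr\{X_i\ne Y_i\}\ge h(\epsilon)/n$. Summing over $i$ finishes the proof. $\square$

**Lemma 2.** *Let $\epsilon\in[0,\infty]$.*

*(a) For every $x$, $K_\epsilon(x,\cdot)$ is a pmf, and $\sum_yK_\epsilon(x,y)\,d(x,y)=h(\epsilon)$.*

*(b) If $\epsilon<\infty$ and $x\sim x'$, then $K_\epsilon(x,y)\le e^\epsilon K_\epsilon(x',y)$ for every $y$.*

*(c) If $\epsilon\ge\widetilde\epsilon_X$, then $\epsilon$ is feasible.*

*Proof.* Put $g=1+(m-1)e^{-\epsilon}$ and $\rho(\epsilon)=(1-e^{-\epsilon})/g$. Treat the rows of a database independently: keep each with probability $\rho(\epsilon)$, and otherwise redraw it uniformly from $\mathcal D$. A row then ends at any given different value with probability $e^{-\epsilon}/g$, and at its original value with probability $1/g$. The transition matrix of this procedure is therefore $K_\epsilon$.

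(a) Each of the $n$ rows changes with probability $(m-1)e^{-\epsilon}/g=h(\epsilon)/n$.

(b) This follows from $d(x',y)\le d(x,y)+1$.

(c) The function $\rho$ increases continuously from $0$ to $1$ on $[0,\infty]$, so some $\delta$ satisfies $\rho(\delta)\rho(\epsilon)=\rho(\widetilde\epsilon_X)$. Apply $K_\delta$ and then $K_\epsilon$. Each row is kept both times with probability $\rho(\delta)\rho(\epsilon)$, and otherwise ends with a fresh uniform value. Hence $K_\delta K_\epsilon=K_{\widetilde\epsilon_X}$. Writing $p_X=\tilde qK_{\widetilde\epsilon_X}$ for a pmf $\tilde q$, we get $p_X=(\tilde qK_\delta)K_\epsilon$, and $\tilde qK_\delta$ is a pmf. $\square$
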